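# Predictor-Corrector Regret from a Single Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main regret theorem for PicCoLO, the predictor-corrector framework of Cheng, Yan, Ratliff, and Boots (2019). The theorem covers two families of base algorithms, mirror descent and Follow-the-Regularized-Leader (FTRL), and was originally proved by a different argument for each. We show that the regret bound, with one Bregman divergence added, serves as its own induction hypothesis for both. At every update, FTRL minimizes the left side of the current inequality and mirror descent minimizes the right side, and a one-line lemma advances the induction in either case. The proof keeps the weights, the adaptive regularization, the constants, and the negative term of the original theorem.

## 1 Introduction

Interaction with the environment is often the main cost of policy optimization, so it is attractive to predict gradients with a model before measuring them. PicCoLO (Cheng et al., 2019) takes a step along a predicted gradient, observes the true gradient, and takes a second step along the error. Its main theorem bounds the regret by the prediction errors rather than by the gradients, in the tradition of optimistic online learning (Chiang et al., 2012; Rakhlin & Sridharan, 2013).

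The original proof has two independent parts. For mirror descent, it derives two forms of a three-point inequality and telescopes them. For FTRL, it applies the Strong FTL Lemma to a problem with twice as many rounds, extracts a stronger lemma from the result, and invokes a stability estimate. Yet the two parts end in the same bound.

Several frameworks explain such coincidences. McMahan (2017) rewrites mirror descent as FTRL. Joulani et al. (2017) combine a common regret decomposition with a bound for each family. Juditsky et al. (2019) and Meng & Liu (2021) work with dual iterates and generalized Bregman divergences. The closest work to ours is that of Ito & Fukuda (2016), extended by Ito (2016). For offline optimization, they construct auxiliary functions resembling Nesterov's (2004) estimate sequences, and verify a common set of properties for a mirror descent model and a dual averaging model. The idea of analyzing both methods through lower models, and of mixing their steps, belongs to that line of work.

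In this paper, we show that for PicCoLO no such framework has to be built. The objectives of both algorithms already appear, on opposite sides, in the inequality to be proved. The resulting argument uses first-order optimality, strong convexity, and the completion of a square. It is given in full in Appendix A and relies on no cited result.

## 2 Problem Definition

Let $\Pi$ be a compact convex subset of a normed space. In round $n$, a learner uses a prediction $\hat g_n$ to choose $\pi_n\in\Pi$, and then receives a vector $g_n$. We write $e_n=g_n-\hat g_n$. Given weights $w_n>0$, we wish to bound

$$
\sum_{n=1}^N\langle w_ng_n,\pi_n-\pi\rangle\qquad\text{for all }\pi\in\Pi .
$$

Nothing is assumed about how $g_n$ and $\hat g_n$ arise. In particular, they may be random, and $\hat g_n$ may be found jointly with $\pi_n$, as in the fixed-point version of PicCoLO.

We use the Bregman divergence

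$$
B_R(\pi\|x)=R(\pi)-R(x)-\langle\nabla R(x),\pi-x\rangle .
$$

It is linear in $R$ and vanishes when $R$ is affine.

The base algorithm selects regularizers $R_0,R_1,\dots$ on $\Pi$, differentiable at the iterates. The choice of $R_n$ may depend on everything observed up to and including $g_n$. We abbreviate $B_n=B_{R_n}$ and $r_n=R_n-R_{n-1}$, so that

$$
B_n=B_{n-1}+B_{r_n}. \tag{1}
$$

As in Cheng et al. (2019), strong convexity has modulus one with respect to a norm $\|\cdot\|_n$, whose dual is $\|\cdot\|_{*,n}$:

$$
B_n(\pi\|x)\ge\tfrac12\|\pi-x\|_n^2 . \tag{2}
$$

## 3 Mirror Descent and FTRL as Two Sides of One Inequality

### 3.1 The PicCoLOed Algorithms

We recall the updates analyzed by Cheng et al. (2019, Propositions 1 and 2). Both start from some $\hat\pi_1\in\Pi$. With mirror descent as the base algorithm, PicCoLO performs

$$
\begin{aligned}
\pi_n&\in\arg\min_{\pi\in\Pi}\ \langle w_n\hat g_n,\pi\rangle+B_{n-1}(\pi\|\hat\pi_n)&&\text{[Prediction]}\\
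\hat\pi_{n+1}&\in\arg\min_{\pi\in\Pi}\ \langle w_ne_n,\pi\rangle+B_n(\pi\|\pi_n)&&\text{[Correction]}
\end{aligned}\tag{3}
$$

For either algorithm, define

$$
F_n(\pi)=B_0(\pi\|\hat\pi_1)+\sum_{m=1}^n\Big(\langle w_mg_m,\pi-\pi_m\rangle+B_{r_m}(\pi\|\pi_m)\Big). \tag{4}
$$

With FTRL as the base algorithm, PicCoLO performs

$$
\begin{aligned}
\pi_n&\in\arg\min_{\pi\in\Pi}\ \langle w_n\hat g_n,\pi\rangle+F_{n-1}(\pi)&&\text{[Prediction]}\\
\hat\pi_{n+1}&\in\arg\min_{\pi\in\Pi}\ F_n(\pi)&&\text{[Correction]}
\end{aligned}\tag{5}
$$

FTRL without an initial regularizer is included by taking $R_0=0$ and $\|\cdot\|_0=0$. This is harmless because the dual of $\|\cdot\|_0$ is never used.

Cheng et al. denote the regularization by $H_n$. For mirror descent, $H_n=R_n$. For FTRL, $H_n$ is the sum of the Bregman terms in (4). In both cases $H_n-R_n$ is affine, so $H_n$ and $R_n$ generate the same divergence.

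### 3.2 Summary: Why Is One Proof Enough?

The function $F_n$ has two meanings. It is the FTRL objective, and it is also the accumulated regularization minus the regret. A regret bound is therefore a lower bound $F_n\ge c_n$ by a suitable constant. We strengthen this to

$$
F_n(\pi)\ \ge\ c_n+B_n(\pi\|\hat\pi_{n+1}).
$$

Now add the next linear loss to both sides. Up to constants, the left side becomes the objective in (5) and the right side becomes the objective in (3). Minimizing either one produces an inequality of the same form, centered at the new iterate.

## 4 Theoretical Analysis

The theorem uses the following condition on the regularization.

**Assumption 1** (Cheng et al., 2019). There is $M_N=o(w_{1:N})$, where $w_{1:N}=\sum_{n=1}^Nw_n$, such that

$$
\|H_0\|_{\mathcal R}+\sum_{n=1}^N\|H_n-H_{n-1}\|_{\mathcal R}\le M_N .
$$

The source describes $\|\cdot\|_{\mathcal R}$ only as a norm measuring the size of a regularizer. Since norms can be rescaled, a normalization is implicit, and we make it explicit as $B_H(\pi\|x)\le\|H\|_{\mathcal R}$ on $\Pi$. We use only the consequence

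$$
B_0(\pi\|\hat\pi_1)+\sum_{n=1}^NB_{r_n}(\pi\|\pi_n)\le M_N, \tag{6}
$$

which is also how the assumption enters the original proofs.

### 4.1 Convergence Properties

The main result is Theorem 1 of Cheng et al. (2019). We prove it in Appendix A.

**Theorem 1.** *Under (2) and Assumption 1, both (3) and (5) satisfy, for every $\pi\in\Pi$,*

$$
\sum_{n=1}^N\langle w_ng_n,\pi_n-\pi\rangle\le M_N+\sum_{n=1}^N\Big(\frac{w_n^2}{2}\|e_n\|_{*,n}^2-\frac12\|\pi_n-\hat\pi_n\|_{n-1}^2\Big).
$$

In policy optimization, $g_n=\nabla\tilde l_n(\pi_n)$, where $\tilde l_n$ is a sampled version of a loss $l_n$. The quantity of interest is

$$
\mathrm{Regret}_N(\tilde l)=\sup_{\pi\in\Pi}\sum_{n=1}^Nw_n\big(\tilde l_n(\pi_n)-\tilde l_n(\pi)\big).
$$

Because Theorem 1 retains the negative term, the average regret rate of Cheng et al. follows as before. For completeness, Appendix B states the conditions and gives the deduction.

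**Corollary 1.** *Suppose each $\tilde l_n$ is convex and the conditions of Appendix B.1 hold. Then*

$$
\frac{\mathbb E[\mathrm{Regret}_N(\tilde l)]}{w_{1:N}}\le O\Big(\frac{|\Pi|+E_\Phi+\sigma_g^2+\sigma_{\hat g}^2}{\sqrt N}\Big)+O\Big(\frac1{w_{1:N}}\Big),
$$

*where $|\Pi|$ is the diameter of $\Pi$, $E_\Phi$ bounds the squared model error, and $\sigma_g^2,\sigma_{\hat g}^2$ bound the sampling variances.*

### 4.2 Comparison

Table 1 compares our argument with the original proof and with related analyses that one might adapt to Theorem 1.

*Table 1. Ingredients of different analyses.*

| Analysis | Ingredients | Difference from Theorem 1 |
|---|---|---|
| Cheng et al. (2019) | Mirror descent: three-point lemma, telescoping. FTRL: Strong FTL Lemma, $2N$-round reduction, stability estimate | None |
| Mohri & Yang (2015) | Be-the-leader induction, smoothness of a conjugate | FTRL only, doubled error term, no negative term |
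| Ito & Fukuda (2016) | Auxiliary functions, with properties verified for each model | Offline, multiples of one regularizer |
| McMahan (2017) | Strong FTRL Lemma, stability lemma, equivalence theorem | No predictions |
| Joulani et al. (2017) | Regret decomposition, a forward regret bound for each family | Different optimistic mirror descent update |
| Juditsky et al. (2019) | Dual iterates, generalized divergence, an embedding of each family | Fixed regularizer |
| Meng & Liu (2021) | Conjugates, generalized three-point identity, a proof for each family | Multiples of one regularizer, different updates |
| This paper | One-line lemma, one induction | None |

The original proof for mirror descent is already short, and ours rests on the same elementary facts, without the three-point expansion or the rearranged telescoping sum. The larger saving is that the FTRL half of the theorem needs no further argument. It requires no leader lemma, no stability estimate, and no conversion of one algorithm into the other.

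## 5 Conclusion

The two halves of the PicCoLO regret theorem follow from one induction on the bound itself. The base algorithm determines only which side of the inequality is minimized, and the induction works for either side.

## A Regret Analysis

### A.1 A Useful Lemma

The case $f=\phi=h$ of the following lemma is the classical proximal inequality (Chen & Teboulle, 1993; Tseng, 2008). We will take $\phi=f$ for FTRL and $\phi=h$ for mirror descent.

**Lemma 1.** *Let $f\ge\phi\ge h$ on $\Pi$, where $\phi-R$ is affine. If $x$ minimizes $\phi$ over $\Pi$ and $R$ is differentiable at $x$, then*

$$
f(\pi)\ge h(x)+B_R(\pi\|x)\qquad\text{for all }\pi\in\Pi .
$$

*Proof.* We have $B_\phi=B_R$. Also $\langle\nabla\phi(x),\pi-x\rangle\ge0$, because the segment from the minimizer $x$ to $\pi$ lies in $\Pi$. Hence

$$
f(\pi)\ge\phi(\pi)=\phi(x)+\langle\nabla\phi(x),\pi-x\rangle+B_R(\pi\|x)\ge h(x)+B_R(\pi\|x).\qquad\square
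$$

### A.2 One Induction for Both Base Algorithms

Define

$$
c_n=\frac12\sum_{m=1}^n\Big(\|\pi_m-\hat\pi_m\|_{m-1}^2-w_m^2\|e_m\|_{*,m}^2\Big),\qquad c_0=0 .
$$

**Proposition 1.** *Under (2), both (3) and (5) satisfy, for all $n\ge0$ and $\pi\in\Pi$,*

$$
F_n(\pi)\ge c_n+B_n(\pi\|\hat\pi_{n+1}). \tag{7}
$$

*Proof.* For $n=0$ the two sides are equal. Suppose (7) holds for $n-1$.

*Prediction.* Add $\langle w_n\hat g_n,\pi-\pi_n\rangle$ to both sides:

$$
F_{n-1}(\pi)+\langle w_n\hat g_n,\pi-\pi_n\rangle\ \ge\ c_{n-1}+\langle w_n\hat g_n,\pi-\pi_n\rangle+B_{n-1}(\pi\|\hat\pi_n).
$$

Each side is $R_{n-1}$ plus an affine function of $\pi$. The point $\pi_n$ minimizes the left side under (5) and the right side under (3). By Lemma 1,

$$
F_{n-1}(\pi)+\langle w_n\hat g_n,\pi-\pi_n\rangle\ \ge\ c_{n-1}+B_{n-1}(\pi_n\|\hat\pi_n)+B_{n-1}(\pi\|\pi_n).
$$

*Correction.* Add $\langle w_ne_n,\pi-\pi_n\rangle+B_{r_n}(\pi\|\pi_n)$ to both sides. By (1) and (4),

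$$
F_n(\pi)\ \ge\ c_{n-1}+B_{n-1}(\pi_n\|\hat\pi_n)+\langle w_ne_n,\pi-\pi_n\rangle+B_n(\pi\|\pi_n). \tag{8}
$$

The right side is at least $c_n$ everywhere on $\Pi$, by (2) and

$$
\langle w_ne_n,v\rangle+\tfrac12\|v\|_n^2\ \ge\ -w_n\|e_n\|_{*,n}\|v\|_n+\tfrac12\|v\|_n^2\ \ge\ -\tfrac12w_n^2\|e_n\|_{*,n}^2 .
$$

Each side of (8) is $R_n$ plus an affine function. The point $\hat\pi_{n+1}$ minimizes the left side under (5) and the right side under (3). Lemma 1 now gives (7). $\square$

*Proof of Theorem 1.* By (4), (6), and (7),

$$
\sum_{n=1}^N\langle w_ng_n,\pi_n-\pi\rangle\ \le\ M_N-F_N(\pi)\ \le\ M_N-c_N.\qquad\square
$$

### A.3 Interpretations

**Mixed updates.** Lemma 1 also accepts any convex combination of the two sides. Theorem 1 therefore holds if each step minimizes a convex combination of the objectives in (3) and (5), with a coefficient that may change at every step.

**Non-monotone regularization.** The proof never uses $B_{r_n}\ge0$, so the regularization may decrease as well as increase.

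**Exactness.** Suppose $R_n=\frac12\|\cdot\|_n^2$ for inner-product norms, and all iterates lie in the interior of $\Pi$. Then the gradient term in Lemma 1 vanishes, the right side of (8) has minimum exactly $c_n$, and (7) is an identity.

## B Policy Optimization Analysis

This appendix is not needed for Theorem 1. The deduction follows Appendix G of Cheng et al. (2019).

### B.1 Assumptions

Let $w_n=n^p$ with $p\ge0$. For $n\ge1$, suppose $\|\cdot\|_n^2\ge\alpha_n\|\cdot\|^2$ for deterministic positive numbers $\alpha_n=\Theta(n^{p+1/2})$, and set $\alpha_0=0$. Suppose the hypotheses of Theorem 1 hold with a deterministic $M_N=O(|\Pi|\alpha_N)$.

Let $\bar\Phi_n$ be the mean of the predictive model in round $n$. We assume it is $L$-Lipschitz from $\|\cdot\|$ to $\|\cdot\|_*$, and that

$$
\mathbb E\|g_n-\nabla l_n(\pi_n)\|_*^2\le\sigma_g^2,\qquad
\mathbb E\|\nabla l_n(\pi_n)-\bar\Phi_n(\pi_n)\|_*^2\le E_\Phi,\qquad
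\mathbb E\|\bar\Phi_n(\hat\pi_n)-\hat g_n\|_*^2\le\sigma_{\hat g}^2 .
$$

### B.2 Proof of Corollary 1

Put $S=\sigma_g^2+E_\Phi+\sigma_{\hat g}^2$ and $d_n=\|\pi_n-\hat\pi_n\|$. The error $e_n$ is the sum of the three differences above and $\bar\Phi_n(\pi_n)-\bar\Phi_n(\hat\pi_n)$. Therefore

$$
\mathbb E\|e_n\|_{*,n}^2\le\frac1{\alpha_n}\mathbb E\|e_n\|_*^2\le\frac4{\alpha_n}\big(S+L^2\,\mathbb E d_n^2\big).
$$

Theorem 1 holds on every sample path for all $\pi$ simultaneously. By convexity, its right side bounds $\mathrm{Regret}_N(\tilde l)$. Taking expectations gives

$$
\mathbb E[\mathrm{Regret}_N(\tilde l)]\le M_N+2S\sum_{n=1}^N\frac{w_n^2}{\alpha_n}+\sum_{n=1}^N\Big(\frac{2L^2w_n^2}{\alpha_n}-\frac{\alpha_{n-1}}2\Big)\mathbb E d_n^2 .
$$

Since $w_n^2/\alpha_n=\Theta(n^{p-1/2})$, the first two terms total $O\big((|\Pi|+S)N^{p+1/2}\big)$. In the last sum, only finitely many coefficients are positive and $d_n\le|\Pi|$, so the sum is bounded above independently of $N$. Dividing by $w_{1:N}=\Theta(N^{p+1})$ completes the proof. $\square$
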